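# A Sharp Threshold for Multi-Step Policy Improvement from Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

MAMBA improves upon several oracle policies by minimizing a $\lambda$-weighted loss, which moves from one-step imitation at $\lambda=0$ to full reinforcement learning at $\lambda=1$. Its guarantee presupposes a no-regret learner for this nonconvex loss. We ask for which $\lambda$ an efficient learner can be built from cost-sensitive classification, as it can at $\lambda=0$. With $B$ actions and a policy class that contains the minimizer of the loss, the answer is exactly $\lambda\le 1/B$.

A first-order method with random detours in its roll-in has sample complexity $\max\{1,\lambda B\}^{2T}$ at horizon $T$, up to polynomial factors. The base of this exponential is optimal among all learners that access the class through classification. It remains optimal for learners that can optimize over any fixed number of decisions jointly. The obstacle is computational, since polynomially many episodes suffice for every fixed $\lambda<1$ when access to the class is unrestricted. The same threshold governs the discount factor in ordinary policy search.

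## 1 Introduction

Imitation learning (IL) is attractive because it turns sequential decision making into classification. AggreVaTe [2] labels the actions at the learner's states with an oracle's advantages and passes these labels to a cost-sensitive classifier. If the policy class contains the greedy policy, the learner improves upon the oracle without global exploration.

Cheng, Kolobov and Agarwal [1] extended this reduction in two ways. Their algorithm MAMBA uses the state-wise maximum of several oracles' values as its baseline. It also replaces the one-step advantage with a geometrically weighted one, following generalized advantage estimation [3]. They present the weight $\lambda$ as a continuous trade-off between the attainable improvement and the sample cost.

For $\lambda>0$, however, the loss is no longer linear in the policy, and Theorem 2 of [1] takes a no-regret learner as given. We therefore ask: *how far can $\lambda$ be raised before policy improvement stops being a classification problem?*

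One might expect every fixed $\lambda<1$ to be easy. The loss effectively looks only $1/(1-\lambda)$ steps ahead, and PSDP [5] solves realizable problems of constant horizon by classification. Known lower bounds do not address this expectation. Those for policy search concern undiscounted objectives, and they are either statistical or specific to one algorithm [7, 8]. Later work on multiple oracles studies value estimation and other benchmarks [9, 10].

We show that the expectation is false. Writing $B$ for the number of actions, our contributions are the following.

1. We give a first-order algorithm with polynomial sample complexity for $\lambda B\le1$. It differs from MAMBA in the states at which the gradient is taken. The on-policy gradient can get stuck for every $\lambda>0$.
2. We prove an unconditional exponential lower bound for every classification-based learner when $\lambda B>1$. Its base matches that of our algorithm. It also covers queries that couple any fixed number of decisions along a trajectory.
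3. We show that the problem remains statistically easy past the threshold, and we transfer the threshold to discounted reinforcement learning (RL).

| Range of $\lambda$ | Episodes with classification | Episodes with unrestricted access |
|---|---|---|
| $\lambda\le 1/B$ | $\mathrm{poly}(T)/\epsilon^2$ | $\tilde O(T^2/\epsilon^2)$ |
| $1/B<\lambda\le1/\sqrt B$ | $(\lambda B)^{(2\pm o(1))T}$ | $\tilde O(T^2/\epsilon^2)$ |
| $1/\sqrt B<\lambda<1$ | $(\lambda B)^{(2\pm o(1))T}$ | $\tilde O\big((T/\epsilon)^{\log B/\log(1/\lambda)}\big)$ |

Here $\lambda$ and $B$ are fixed, and a factor $\log|\Pi|\le\mathrm{poly}(T)$ for the policy class $\Pi$ is omitted. The $o(1)$ refers to $T\to\infty$ followed by $\epsilon\to0$.

## 2 Background: Multi-Step Improvement upon Oracles

**MDPs and baselines.** We consider finite MDPs with horizon $T$, initial distribution $d_0$ and $B\ge2$ actions. States carry their time index. Rewards may be random. They are nonnegative and sum to at most one along any trajectory from any state. We write $d_t^\mu$ for the state distribution of a policy $\mu$ at time $t$, and $g(d)=\mathbb E_{s\sim d}[g(s)]$.

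The oracles have values $V^1,\dots,V^K$. The max-aggregated baseline is $f=\max_kV^k$, which is zero at time $T$. As in the ideal setting of [1, Section 3.2], the learner can evaluate $f$ but does not know the MDP.

**The $\lambda$-weighted loss.** Let $\delta_t=r_t+f(s_{t+1})-f(s_t)$. For a Markov policy $\pi$, define

$$A_\lambda^\pi(s_t,a_t)=\mathbb E^\pi\Big[\sum_{\tau=t}^{T-1}\lambda^{\tau-t}\delta_\tau\,\Big|\,s_t,a_t\Big],\qquad W^\pi(s)=A^\pi_\lambda(s,\pi).$$

A policy in the action slot denotes an average over its actions, and $0^0=1$.

The $\lambda$-return $G_t=f(s_t)+\sum_{\tau\ge t}\lambda^{\tau-t}\delta_\tau$ is a convex combination of the numbers $r_t+\dots+r_\tau+f(s_{\tau+1})$, all of which lie in $[0,1]$. Thus $G_t\in[0,1]$, $|\delta_t|\le1$ and $|W^\pi|\le1$.

Set $\omega_0=1$, $\omega_t=1-\lambda$ for $t\ge1$, and $Z=\sum_{t<T}\omega_t\le T$. MAMBA's loss in round $n$ is

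$$\ell_n(\pi;\lambda)=-\sum_{t<T}\omega_tW^\pi(d_t^{\pi_n}).$$

**The benchmark.** The function $W^\pi$ is a discounted value function. Hence some deterministic policy $\pi^\star$ maximizes it at every state, and so minimizes every $\ell_n$. We call $\pi^\star$ *$\lambda$-greedy*, following Efroni et al. [4], and write $W^\star=W^{\pi^\star}$. At $\lambda=0$ it is the policy $\pi^{\max}$ of [1], and at $\lambda=1$ it is optimal.

By [1, Proposition 1], following the best oracle at each state gives $\mathbb E[\delta_t\mid s_t]\ge0$. Therefore $W^\star\ge0$.

Throughout, $\Pi$ is a finite list of deterministic Markov policies, and we assume *realizability*: $\pi^\star\in\Pi$. For any policy $\mu$, possibly with memory, let

$$\mathrm{Gap}(\mu)=f(d_0)+\sum_{t<T}\omega_tW^\star(d_t^\mu)-V^\mu(d_0).$$

Since $W^\star\ge0$,

$$V^\mu(d_0)\ge f(d_0)+W^\star(d_0)-\mathrm{Gap}(\mu).\tag{1}$$

A learner plays a sequence of episodes, the last of which is a test. It is *$\epsilon$-successful* if its expected test return is at least $f(d_0)+W^\star(d_0)-\epsilon$.

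**Access to the policy class.**

**Definition 1.** A *score of order $m$* is a function

$$S(\pi)=\sum_i\psi_i\big(\pi(s_{i1}),\dots,\pi(s_{im})\big),$$

where the $\psi_i$ are arbitrary real functions. The states within each term either all coincide or lie on one observed episode.

A *query* submits a score and requests either a uniformly random maximizer in $\Pi$, or a draw from $\Pi$ with probability proportional to $e^{S(\pi)}$. The whole policy is returned. An *order-$m$ learner* knows $|\Pi|$ and otherwise accesses $\Pi$ only through such queries. Its other computation is unrestricted, and it may play policies outside $\Pi$.

Maximizing a score of order one is exact cost-sensitive classification. Sampling from such a score implements exponential weights on linear losses. Order one thus covers the classification-based forms of AggreVaTe, PSDP, CPI [6] and LOLS [11].

## 3 A Conceptual Framework for the $\lambda$-Weighted Loss

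Two lemmas underlie our upper bounds. All proofs are in Appendix C.

### 3.1 The Loss as a Renewal Process

Let $\nu_0,\dots,\nu_{T-1}$ be distributions over Markov policies. Their *renewal policy* starts with a draw from $\nu_0$. At each time $t\ge1$, with probability $1-\lambda$, it replaces its current policy by a fresh draw from $\nu_t$.

**Lemma 1.** *The renewal policy $\mu$ satisfies*

$$\mathrm{Gap}(\mu)=\sum_{t<T}\omega_t\,\mathbb E_{\pi\sim\nu_t}\big[(W^\star-W^\pi)(d_t^\mu)\big].$$

When every $\nu_t$ is the point mass at $\pi_n$, this is [1, Lemma 2]. It then says that $\mathrm{Gap}(\pi_n)=\ell_n(\pi_n;\lambda)-\ell_n(\pi^\star;\lambda)$. The sum of the gaps is therefore exactly MAMBA's regret.

### 3.2 Bounding the Gap by a Linear Function

On-policy gradients do not control the gap. A good action looks bad when the learner performs poorly after taking it, and the learner then stops visiting the states where it must improve. Appendix A.1 gives such a trap for every $\lambda>0$.

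Random actions remove the trap, provided that they are weighted correctly. Let $Ug(s)$ be the expectation of $g$ after one uniformly random action from $s$, with all functions set to zero at time $T$. Define

$$\Delta^\pi(s)=A_\lambda^\pi(s,\pi^\star)-A_\lambda^\pi(s,\pi).$$

**Lemma 2.** *For every Markov policy $\pi$, pointwise,*

$$W^\star-W^\pi\le\sum_{j=0}^{T-1}(\lambda B)^j\,U^j\Delta^\pi.$$

For fixed $\pi$, the right side is linear in the action probabilities of $\pi^\star$, so a classifier can control it. The price is the total weight

$$\Gamma=\sum_{j=0}^{T-1}(\lambda B)^j\le T\max\{1,\lambda B\}^{T}.$$

## 4 Random Detours: First-Order Improvement and Its Limit

### 4.1 The Algorithm

For a state-action pair $(s_\tau,a_\tau)$ on an episode, define the cost

$$\hat c(\pi)=B\,\mathbf 1[\pi(s_\tau)=a_\tau]\,(1-G_\tau).\tag{2}$$

**Algorithm 1 (MAMBA with random detours).** For $n=1,\dots,N$:

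1. Let $w_n(\pi)\propto\exp(-\eta\sum_{i<n}\hat c_i(\pi))$ on $\Pi$. Let $\pi_n$ be the Markov policy that follows a fresh draw from $w_n$ at every step.
2. Draw $t,j\in\{0,\dots,T-1\}$ independently, with probabilities $\omega_t/Z$ and $(\lambda B)^j/\Gamma$. Put $\tau=t+j$. If $\tau\ge T$, set $\hat c_n=0$ and skip the round.
3. Follow $\pi_n$ before time $t$, act uniformly at times $t,\dots,\tau$, and follow $\pi_n$ afterwards.
4. Form $\hat c_n$ by (2).

In expectation, the feedback is MAMBA's gradient with respect to the mixture weights, taken at the states reached by the detour, up to scaling and an additive constant.

**Theorem 1.** *Let $\lambda\in[0,1]$.*

*(a) With $\eta=\sqrt{2\log|\Pi|/(BN)}$, Algorithm 1 uses at most $NT$ queries of order one and satisfies*

$$\frac1N\sum_{n=1}^N\mathbb E\,\mathrm{Gap}(\pi_n)\le Z\Gamma\sqrt{\frac{2B\log|\Pi|}{N}}.$$

*(b) For every $n\ge1$, a batch variant uses at most $T^2n$ episodes and $T^2$ maximization queries of order one. It returns a policy $\mu$ with*

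$$\mathbb E\,\mathrm{Gap}(\mu)\le Z\Gamma B\sqrt{2\log|\Pi|/n}.$$

By (1), testing a uniformly random iterate is $\epsilon$-successful once $N\ge2BT^2\Gamma^2\log|\Pi|/\epsilon^2$. This bound is polynomial for $\lambda B\le1$, including the critical value.

### 4.2 A Matching Lower Bound

The factor $\Gamma^2$ comes from a crude change of measure at each step. Nevertheless, its exponential rate is optimal.

**Theorem 2.** *Fix $B\ge2$, $\lambda\in(1/B,1]$, $m\ge1$ and $R\in(1,\lambda B)$. There are constants $\epsilon_0,c,C>0$ such that the following holds for all sufficiently large $T$.*

*For every order-$m$ learner with at most $cR^{2T}$ episodes and $e^{T^2}$ queries, there is a realizable instance with $\log|\Pi|\le CT^{2m+3}$ on which*

$$W^\star(d_0)>2\epsilon_0\qquad\text{and}\qquad\mathbb E[\text{test return}]\le f(d_0)+\epsilon_0.$$

*In particular, the learner is not $\epsilon_0$-successful. The instance has a single oracle, whose policy and value function are known to the learner.*

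**Why the threshold is $1/B$.** The hard MDP rewards runs of $L$ correct actions. For a policy that knows the correct actions, starting a run is worth about $\lambda^L$. A learner that does not know them completes a run with probability $B^{-L}$. The correlation between the reward and any few of its decisions is therefore about $B^{-L}$.

We cancel these correlations exactly by perturbing the reward. When $\lambda^L\gg B^{-L}$, the perturbation is too small to change the best action anywhere, so realizability survives. Only the final $L$ steps leak information, and we can make that leak exponentially small. Appendix A.2 gives the construction.

### 4.3 The Obstacle Is Not Statistical

By Lemma 1, the $\lambda$-weighted loss is linear in the mixture weights if the mixture is played as a renewal policy. Exponential weights then applies directly, using scores of growing order.

**Proposition 1.** *For every $m\ge1$, an order-$m$ learner produces in $N$ episodes policies $\mu_1,\dots,\mu_N$ with*

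$$\frac1N\sum_{n=1}^N\mathbb E\,\mathrm{Gap}(\mu_n)\le Z\Big(2\lambda^m+\Lambda_m\sqrt{\frac{8\log|\Pi|}N}\Big),\qquad\Lambda_m=\sqrt B\sum_{i<m}(\lambda\sqrt B)^i.$$

For $0<\lambda<1$, taking $m=\lceil\log(4T/\epsilon)/\log(1/\lambda)\rceil$ gives the last column of the table. So the instances of Theorem 2 can be solved from polynomially many episodes, although $e^{T^2}$ classification calls cannot extract the solution from that many episodes.

## 5 Discussion

**Discounted RL.** The threshold also applies when there are no oracles.

**Corollary 1.** *Fix $B$ and a discount factor $\lambda\in(0,1)$. Consider infinite-horizon discounted MDPs with rewards in $[0,1]$ and restarts from $d_0$. Suppose that $\Pi$ contains a policy that is optimal at every state.*

*(a) If $\lambda B<1$, then $\tilde O(\log|\Pi|/\epsilon^2)$ episodes and $O(\log(1/\epsilon))$ classification calls give a policy that is $\epsilon$-optimal in expectation.*

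*(b) If $\lambda B>1$, then for every $m$ there is an $\epsilon>0$ that no order-$m$ learner attains with $\mathrm{poly}(\log|\Pi|)$ episodes and queries.*

For example, two actions and discount $0.6$ already make the problem intractable in this model. Truncating at the effective horizon does not help, because $\Pi$ need not contain the optimal policy of the truncated problem.

**Approximate baselines.** Suppose that $f$ is known only to uniform accuracy $\beta$. The estimated $\lambda$-return, clipped to $[0,1]$, is then within $\beta$ of $G_\tau$. Each expected cost changes by at most $\beta$, so both bounds in Theorem 1 increase by at most $2Z\Gamma\beta$.

**Scope.** Theorem 2 is a worst-case bound on black-box access to $\Pi$. It does not exclude success at large $\lambda$ for structured classes, such as the networks used in [1]. Our realizability assumption concerns the chosen $\lambda$, and the hard class need not contain $\pi^{\max}$.

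**Summary.** The $\lambda$-weighted loss connects IL and RL continuously, but its reducibility to classification ends at $\lambda=1/B$. Beyond that point, the best possible reduction pays a factor $(\lambda B)^2$ per step of the horizon.

## Broader Impact

This work is mathematical, and we foresee no direct societal effects.

# Appendix

## A MDP Examples

### A.1 A Trap for the On-Policy Gradient

Let $T=2$ and $\lambda>0$, with actions *stop* and *go*. At $s_0$, stopping pays $1-\lambda/2$ and leads to a state without rewards, while going pays nothing and leads to $s_1$. At $s_1$, going pays $1$ and stopping pays $0$. The oracle always goes, so $f(s_0)=f(s_1)=1$.

Let $\pi_w$ go with probability $w$ at both states. Then $\pi_1$ is both $\pi^{\max}$ and $\lambda$-greedy. By [1, Lemma 3], MAMBA's exact ascent direction in $w$ is

$$\big[-\lambda(1-w)+\lambda/2\big]+w=(1+\lambda)w-\lambda/2.$$

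This is negative for $w<\lambda/(2+2\lambda)$. Projected gradient updates with a constant step size, started there, converge to $w=0$. That policy is worse than the oracle by $\lambda/2$. So the no-regret hypothesis of [1, Theorem 2] can fail for these updates.

### A.2 The Hard Instance

**Constants.** Fix the parameters of Theorem 2 and put $p=1/B$. Since $R<\lambda B$, we can choose $q\in(0,1)$ with

$$\gamma:=\lambda(1-q)/R>p.$$

For $x\in\{0,1\}^L$, expand

$$\prod_{i=1}^Lx_i=\sum_{I\subseteq[L]}p^{L-|I|}\prod_{i\in I}(x_i-p).$$

Let $H(x)$ be the sum of the terms with $|I|\ge m$. The omitted terms total at most $\zeta:=m(LB)^mp^L$ in absolute value. Because $\gamma>p$, we can fix a constant $L\ge m$ such that

$$4(L+1)\zeta<\gamma^L.\tag{3}$$

We take $T>L$.

**States.** A *live* state at time $t$ consists of bits $b_0,\dots,b_{t-1}$ and an index in $[n_0]$, where $n_0$ is chosen in Appendix C.4. The learner sees only the time and a *name*. Names are assigned by an independent, uniformly random bijection in each layer. There is also a recognizable absorbing state, which pays nothing.

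The policy $\pi^\star$ assigns an independent uniform action to each name of a live state. We call this action the state's *label*. The labels are independent of the bijections.

**Dynamics.** The initial index is uniform. Playing $a_t$ at a live state $s_t$ sets $b_t=\mathbf 1[a_t=\pi^\star(s_t)]$. Define

$$g_t=(b_t-p)\,\phi_t,\qquad\phi_t=\mathbf 1[t\ge L]\,H(b_{t-L},\dots,b_{t-1})+\mathbf 1[t\ge T-L].\tag{4}$$

With probability $q$, the episode moves to the absorbing state and pays a Bernoulli reward with mean

$$\tfrac12+\tfrac1{12}R^{-t}g_t.$$

This mean lies in $[1/4,3/4]$ because $|g_t|\le3$.

With probability $1-q$, the episode appends $b_t$ to the bits, draws a fresh uniform index and pays nothing. At $t=T-1$ this branch instead pays $1/2$ and ends.

**The oracle.** The single oracle acts uniformly. Under it $\mathbb E[g_t\mid s_t]=0$, so $f=1/2$ at live states and $f=0$ at the absorbing state. The learner can simulate the oracle, and $f$ reveals nothing hidden. At a live state,

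$$\mathbb E[\delta_t\mid s_t,a_t]=\tfrac q{12}R^{-t}g_t.\tag{5}$$

## B Additional Notes on Related Work

**Policy search.** The standard guarantees for CPI, PSDP and policy gradient assume that the class is closed, at least approximately, under policy improvement [5, 6, 12]. The closest work to ours is that of Krishnamurthy, Li and Sekhari [7]. They show that PSDP and CPI amplify errors when only realizability holds. Lemma 2 is a discounted form of this error amplification. Theorem 2 shows that no reduction avoids it and identifies its exact rate.

Li [8] characterizes the statistical complexity of realizable policy learning with resets. Chang et al. [11] give an exponential lower bound for a restricted form of local search.

**Computational separations.** Golowich, Moitra and Rohatgi [13] separate exploration from regression under a cryptographic assumption. Hazan and Koren [14] separate online learning from offline optimization. Our bound is unconditional and also permits exponential-weights sampling. To our knowledge, neither the threshold $\lambda B=1$ nor the exponent above it was previously known.

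**Borrowed techniques.** Switching policies at geometric times appears in [15]. Theorem 1(b) combines PSDP with forward training [16]. The estimator in Proposition 1 is truncated per-decision importance sampling [17, 18], and its exponent is familiar from open-loop planning [19]. We include that proposition to establish that Theorem 2 is a computational bound.

Random state names are a standard device in RL lower bounds. Hiding a solution by matching low-order marginals is standard for planted constraint satisfaction [20]. Our task is to do so while keeping the hidden policy optimal at every state. Lemma 4 adapts the head-and-tail decomposition of [21].

## C Proofs

We use the standard bound for exponential weights with nonnegative costs [22]. Writing $\hat c_n(w)=\mathbb E_{\pi\sim w}\hat c_n(\pi)$, it states that

$$\sum_{n=1}^N\big(\hat c_n(w_n)-\hat c_n(\pi^\star)\big)\le\frac{\log|\Pi|}\eta+\frac\eta2\sum_{n=1}^N\mathbb E_{\pi\sim w_n}\big[\hat c_n(\pi)^2\big].\tag{6}$$

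If each cost has conditional second moment at most $v$, then $\eta=\sqrt{2\log|\Pi|/(vN)}$ bounds the expected left side by $\sqrt{2vN\log|\Pi|}$.

### C.1 Proof of Lemma 1

Telescoping gives $V^\mu(d_0)-f(d_0)=\mathbb E\sum_\tau\delta_\tau$. Count time $0$ as a renewal. The last renewal up to time $\tau$ occurs at $t$ with probability $\omega_t\lambda^{\tau-t}$.

This event depends only on the coins at times $t,\dots,\tau$, so it is independent of $s_t$. Given the event, the actions at these times follow a single draw from $\nu_t$. Summing first over $\tau\ge t$ gives

$$V^\mu(d_0)-f(d_0)=\sum_t\omega_t\,\mathbb E_{\pi\sim\nu_t}W^\pi(d_t^\mu).$$

Substituting into the definition of the gap proves the lemma. ∎

### C.2 Proof of Lemma 2

Let $e=W^\star-W^\pi\ge0$, and let $P^\star$ be the transition operator of $\pi^\star$. The quantities $A_\lambda^\pi(s,\pi^\star)$ and $W^\star(s)$ share their first step, so

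$$A_\lambda^\pi(s,\pi^\star)=W^\star(s)-\lambda P^\star e(s).$$

Since $e\ge0$, we have $P^\star e\le B\,Ue$. Hence

$$\Delta^\pi=e-\lambda P^\star e\ge e-\lambda B\,Ue.$$

Apply the positive operator $(\lambda B)^jU^j$ and sum over $j<T$. The right side telescopes to $e$, because $U^Te=0$. ∎

### C.3 Proof of Theorem 1

Suppose that $a_\tau$ is uniform and that $\pi$ is followed afterwards. For every deterministic $\pi'$, the cost (2) satisfies

$$\mathbb E[\hat c(\pi')\mid s_\tau]=1-f(s_\tau)-A^\pi_\lambda(s_\tau,\pi'),\qquad\mathbb E[\hat c(\pi')^2\mid s_\tau]\le B.\tag{7}$$

**(a)** Condition on the rounds before $n$. By (7), followed by Lemmas 2 and 1,

$$Z\Gamma\,\mathbb E[\hat c_n(w_n)-\hat c_n(\pi^\star)]=\sum_{t,j}\omega_t(\lambda B)^j(U^j\Delta^{\pi_n})(d_t^{\pi_n})\ge\mathrm{Gap}(\pi_n).$$

Now apply (6) with $v=B$. Each draw from $w_n$ is one query of order one.

**(b)** We construct Markov policies $\pi^{(0)},\dots,\pi^{(T-1)}$ in this order, where $\pi^{(t)}$ is needed only from time $t$ on. The output $\mu$ is the renewal policy of the corresponding point masses. The distribution $d_t^\mu$ depends only on $\pi^{(0)},\dots,\pi^{(t-1)}$, so it can be sampled while constructing $\pi^{(t)}$.

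For $\tau=T-1,\dots,t$, collect $n$ episodes as follows. Reach $d_t^\mu$, act uniformly at times $t,\dots,\tau$, and then follow the part of $\pi^{(t)}$ already constructed. At time $\tau$, let $\pi^{(t)}$ act as a member of $\Pi$ that minimizes the average of the costs (2).

The function $A^\pi_\lambda(s_\tau,\cdot)$ depends on $\pi$ only after time $\tau$. So by (7), the population cost of this minimizer exceeds that of $\pi^\star$ by

$$(U^{\tau-t}\Delta^{\pi^{(t)}})(d_t^\mu).$$

This excess is at most the largest one-sided estimation error among the $|\Pi|$ differences $\hat c(\pi')-\hat c(\pi^\star)$. Each difference lies in $[-B,B]$. By the sub-Gaussian maximal inequality, the excess has expectation at most $B\sqrt{2\log|\Pi|/n}$. Lemmas 2 and 1 complete the proof. ∎

### C.4 Proof of Theorem 2

We first check that the hidden policy of Appendix A.2 is $\lambda$-greedy.

**Lemma 3.** *The policy $\pi^\star$ is $\lambda$-greedy, and $W^\star(d_0)\ge q\gamma^L/48$.*

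*Proof.* Fix a live state at time $t$. Let $b$ and $b'$ extend its bits with $b_t=1$ and $b'_t=0$, followed by ones. By (5), under the continuation $\pi^\star$, the label's action value exceeds that of any other action by

$$\frac{qR^{-t}}{12}\sum_{i=0}^{\min\{L,\,T-1-t\}}\gamma^i\big(g_{t+i}(b)-g_{t+i}(b')\big).$$

Terms with $i>L$ vanish because they do not involve the bit at time $t$.

First replace $H$ by the product of its arguments. Every $\phi_\tau$ is then nonnegative and nondecreasing in the bits. The term $i=0$ equals $\phi_t\ge0$. A term with $i\ge1$ equals

$$\gamma^i(1-p)\big(\phi_{t+i}(b)-\phi_{t+i}(b')\big)\ge0.$$

If $t<T-L$, the term $i=L$ equals $\gamma^L(1-p)\ge\gamma^L/2$. If $t\ge T-L$, the term $i=0$ is at least $1$. In both cases the sum is at least $\gamma^L/2$.

Restoring $H$ changes the sum by at most $2(L+1)\zeta$, which is less than $\gamma^L/2$ by (3). So $\pi^\star$ is greedy for its own action values. By backward induction, it maximizes $W^\pi$ at every state.

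Along the all-ones sequence, every $g_t$ is nonnegative and $g_L\ge(1-p)(1-\zeta)\ge1/4$. Hence $W^\star(d_0)=\frac q{12}\sum_t\gamma^tg_t\ge q\gamma^L/48$. ∎

The next lemma will show that random policies outscore $\pi^\star$ often enough to hide it, however the learner weights its data.

**Lemma 4.** *Let $(X_i)$ and $(Y_i)$ be finite sequences, each consisting of independent, mean-zero random variables. Write $\sigma_i^2=\mathbb EX_i^2$. Suppose that, for some $D\ge1$ and $\xi\in(0,1]$:*

- *$|X_i|\le\sqrt D\,\sigma_i$;*
- *each value of $X_i$ has probability at least $\xi$;*
- *$Y_i$ takes values in the support of $X_i$.*

*For $u\ge1$ and $J=\lceil128uD^2\rceil$, there is a number $\theta$ with*

$$\Pr\Big[\sum_iY_i>\theta\Big]\le2e^{-u},\qquad\Pr\Big[\sum_iX_i\ge\theta\Big]\ge\Big(\frac\xi{64D}\Big)^J.$$

*Proof.* Order the variables so that $\sigma_1\ge\sigma_2\ge\cdots$, padding with zero variables. Let $x_i^+$ be the largest value of $X_i$. Define

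$$v^2=\sum_{i>2J}\sigma_i^2,\qquad\theta=\sum_{i\le J}x_i^++v\sqrt{2uD}.$$

*The bound for $Y$.* The inequality $\mathbb E[(x_i^+-X_i)(X_i+\sqrt D\sigma_i)]\ge0$ gives $x_i^+\ge\sigma_i/\sqrt D$. If $\sigma_J>0$, Hoeffding's inequality shows that $\sum_{i\le J}Y_i/\sigma_i\le\sqrt{2uJD}$ with probability at least $1-e^{-u}$. On that event,

$$\sum_{i\le J}(x_i^+-Y_i)\ge\sigma_J\sum_{i\le J}\frac{x_i^+-Y_i}{\sigma_i}\ge\sigma_J\Big(\frac J{\sqrt D}-\sqrt{2uJD}\Big)\ge\sigma_J\sqrt{2uJD}.$$

The last step uses $J\ge8uD^2$. If $\sigma_J=0$, the inequality between the two ends is trivial.

A second application of Hoeffding's inequality gives, with probability at least $1-e^{-u}$,

$$\sum_{i>J}Y_i\le\sqrt{2uD(J\sigma_J^2+v^2)}\le\sigma_J\sqrt{2uJD}+v\sqrt{2uD}.$$

The two events together imply $\sum_iY_i\le\theta$.

*The bound for $X$.* For $j\in[J]$, let $F_j=\sum_{l\ge1}X_{lJ+j}$, with variance $v_j^2$. The ordering implies $v_j^2\ge v^2/J$. Also,

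$$\mathbb EF_j^4\le(D+3)v_j^4\le4Dv_j^4.$$

Hölder's inequality gives $\mathbb E|F_j|\ge v_j/(2\sqrt D)$. Since $F_j$ is centered, its positive part has mean at least $v_j/(4\sqrt D)$. The Paley–Zygmund inequality now yields

$$\Pr\big[F_j\ge v_j/(8\sqrt D)\big]\ge1/(64D).$$

This also holds when $v_j=0$.

These $J$ events and the $J$ events $\{X_i=x_i^+\}$, $i\le J$, are mutually independent. They therefore all occur with probability at least $(\xi/(64D))^J$. In that case,

$$\sum_iX_i\ge\sum_{i\le J}x_i^++\frac{v\sqrt J}{8\sqrt D}\ge\theta.\qquad\blacksquare$$

We now prove the theorem. Set

$$\epsilon_0=\frac{q\gamma^L}{100},\qquad c=\Big(\frac{\epsilon_0}{3R^L}\Big)^2,\qquad N=\lfloor cR^{2T}\rfloor,\qquad n_0=\Big\lceil\frac{3TN^2}{\epsilon_0}\Big\rceil.$$

Lemma 3 gives $W^\star(d_0)>2\epsilon_0$. For use with Lemma 4, set

$$D=(TB)^m,\qquad\xi=B^{-T},\qquad u=2T^2,\qquad\rho=\big(\xi/(64D)\big)^{\lceil128uD^2\rceil}.$$

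**Step 1: the policy class.** All policies in $\Pi$ will take the same action at the absorbing state, so we regard them as functions on the names of live states. There are at most $2^Tn_0$ such names.

All scores of order $m$ lie in one vector space, which contains the constants and has dimension at most $D'=(2^Tn_0B)^m$. The sets $\{\pi:S(\pi)\ge\theta\}$ therefore form a class of VC dimension at most $D'$. By the Vapnik–Chervonenkis theorem [23, Section 8.3], $M$ independent uniform policies estimate the measures of all these sets with expected maximal error $O(\sqrt{D'/M})$.

Take $M=\lceil C_1D'e^u/\rho^2\rceil$ for a large absolute constant $C_1$. There is then a fixed list $\Pi_0$ of $M$ *decoys* with the following property:

$$\text{every set }\{S\ge\theta\}\text{ of uniform measure at least }\rho\text{ contains at least }e^u\text{ decoys.}\tag{8}$$

Let $\Pi$ consist of $\Pi_0$ and $\pi^\star$. It is realizable by Lemma 3, and $\log|\Pi|=O(T^{2m+3})$. Since (8) holds for all scores at once, it applies to adaptively chosen queries.

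**Step 2: three modifications.** Let $\mathbb P_0$ be the joint law of the random instance and the interaction. We modify it in stages.

- Under $\mathbb P_1$, the indices within each layer are drawn without replacement across episodes.
- Under $\mathbb P_2$, in addition, the term $\mathbf 1[t\ge T-L]$ is removed from (4).
- Under $\mathbb P_3$, in addition, queries are answered using $\Pi_0$ alone.

A union bound on repeated indices gives

$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le TN^2/n_0\le\epsilon_0/3.$$

Each episode contains at most one Bernoulli payment. Its means under $\mathbb P_1$ and $\mathbb P_2$ lie in $[1/4,3/4]$ and differ by at most $R^{L-T}/12$. The chain rule gives $\mathrm{KL}(\mathbb P_1\|\mathbb P_2)\le NR^{2(L-T)}$. By Pinsker's inequality,

$$\mathrm{TV}(\mathbb P_1,\mathbb P_2)\le\sqrt c\,R^L=\epsilon_0/3.$$

**Step 3: the posterior under $\mathbb P_3$.** Condition on the learner's transcript at any moment. Partition the names of live states into *blocks*. Each episode, including the current one, forms a block, and each unvisited name forms a singleton. The blocks are disjoint because indices do not repeat.

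Every live state is new when visited. Its name is therefore uniform among the unused names of its layer, whatever its bits and whatever $\pi^\star$. The query answers and the stopping coins also do not depend on $\pi^\star$. Thus the likelihood of the transcript depends on $\pi^\star$ only through the Bernoulli payments.

A payment at time $\tau<L$ contributes a constant factor. A payment at time $\tau\ge L$ contributes a factor proportional to

$$1\pm\tfrac16R^{-\tau}(b_\tau-p)\,H(b_{\tau-L},\dots,b_{\tau-1}).\tag{9}$$

This involves only the labels of that episode. Hence the blocks of labels are independent under the posterior.

For uniform labels and the recorded actions, the bits $b_i$ are independent with mean $p$. The nonconstant part of (9) is a combination of products $\prod_{i\in I}(b_i-p)$ with $|I|\ge m+1$. Each such product is orthogonal to every function of at most $m$ labels. So any $m$ labels in a block remain independent and uniform under the posterior.

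**Step 4: queries miss $\pi^\star$.** By Definition 1, a queried score decomposes as $S=\text{const}+\sum_iS_i$. Here $S_i$ depends only on block $i$, is a sum of functions of at most $m$ labels, and is centered under uniform labels.

Let $X_i$ be $S_i$ evaluated at a uniformly random policy, and let $Y_i=S_i(\pi^\star)$. By Step 3, given the transcript, the $Y_i$ are independent with mean zero. Each block has at most $T$ names, so every value of $X_i$ has probability at least $\xi$.

Identify the actions with $\mathbb Z_B$. The Fourier expansion of $S_i$ has at most $\sum_{j\le m}\binom Tj(B-1)^j\le D$ terms. Cauchy–Schwarz and Parseval's identity then give $|X_i|\le\sqrt D\,\sigma_i$.

Apply Lemma 4 and (8). With conditional probability at least $1-2e^{-u}$, at least $e^u$ decoys score as high as $\pi^\star$. Let $\alpha$ be the probability that the query, if answered from $\Pi$, would return the entry $\pi^\star$. On this event $\alpha\le e^{-u}$, for both maximization and sampling. Therefore $\mathbb E_{\mathbb P_3}[\alpha]\le3e^{-u}$.

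Conditioned on not returning the entry $\pi^\star$, a query to $\Pi$ has the same law as a query to $\Pi_0$. We can thus couple $\mathbb P_2$ and $\mathbb P_3$ until that entry is first returned. Summing over the queries gives, for large $T$,

$$\mathrm{TV}(\mathbb P_2,\mathbb P_3)\le3e^{T^2-u}=3e^{-T^2}\le\epsilon_0/3.$$

**Step 5: the test episode.** Under $\mathbb P_3$, the label of each newly visited state is uniform given the transcript and all earlier bits. Whatever action the learner takes, $b_t$ has conditional mean $p$. So $g_t$ has conditional mean zero, and the expected test return is exactly $1/2$.

Returns lie in $[0,1]$, and $\mathrm{TV}(\mathbb P_0,\mathbb P_3)\le\epsilon_0$. Under $\mathbb P_0$, the expected test return is therefore at most $1/2+\epsilon_0=f(d_0)+\epsilon_0$. Some realization of the names and labels satisfies the same bound. ∎

### C.5 Proof of Proposition 1

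Run exponential weights on $\Pi$, and let $\mu_n$ be the renewal policy with every $\nu_t=w_n$. In round $n$, draw $t$ with probability $\omega_t/Z$, follow $\mu_n$ before time $t$, and then act uniformly. Use the nonnegative cost

$$\hat c_n(\pi)=\sum_{i<\min\{m,\,T-t\}}\lambda^iB^{i+1}\,\mathbf 1\big[\pi(s_\tau)=a_\tau\text{ for }t\le\tau\le t+i\big]\,(1-\delta_{t+i}).$$

This is a score of order $m$. The indicator has probability $B^{-(i+1)}$, so Minkowski's inequality gives $\mathbb E[\hat c_n(\pi)^2]\le4\Lambda_m^2$.

Given $s_t$, the mean of $\hat c_n(\pi)$ is a constant independent of $\pi$, minus the first $m$ terms of $W^\pi(s_t)$. The omitted terms total at most $\lambda^m$ in absolute value, since $|W^\pi|\le1$. By Lemma 1, conditionally on earlier rounds,

$$\mathrm{Gap}(\mu_n)\le Z\big(2\lambda^m+\mathbb E[\hat c_n(w_n)-\hat c_n(\pi^\star)]\big).$$

Apply (6) with $v=4\Lambda_m^2$. ∎

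### C.6 Proof of Corollary 1

**(a)** Put $f=0$, so that $W^\pi$ and $A^\pi_\lambda$ are the discounted state and action values. Fix a depth $J$ and an arbitrary policy for times $J$ and later. Construct $\pi$ at times $J-1,\dots,0$ as in Theorem 1(b), with $t=0$ and $n$ episodes per step.

In (2), replace $G_\tau$ by $r_{\tau+I}$, where $\Pr[I=i]=(1-\lambda)\lambda^i$. This reward lies in $[0,1]$ and has conditional mean $(1-\lambda)A^\pi_\lambda(s_\tau,a_\tau)$.

Stopping the telescoping sum of Lemma 2 after $J$ terms leaves a remainder of at most $(\lambda B)^J/(1-\lambda)$. Hence

$$\mathbb E\big[(W^\star-W^\pi)(d_0)\big]\le\frac1{1-\lambda}\Big(\frac{B\sqrt{2\log|\Pi|/n}}{1-\lambda B}+(\lambda B)^J\Big).$$

It suffices to take $J=O(\log(1/\epsilon))$ and $n=O(\log|\Pi|/\epsilon^2)$.

**(b)** Use the instance of Theorem 2, made absorbing from time $T$ on. Pay $1/2$ at every step that has no Bernoulli payment. The discounted value of a policy is then $\frac1{2(1-\lambda)}+W^\pi$, so $\pi^\star$ is optimal at every state by Lemma 3.

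A realized discounted return differs from $\frac1{2(1-\lambda)}$ by a quantity in $[-\frac12,\frac12]$, which has mean zero under $\mathbb P_3$. Steps 1–5 apply unchanged and show that the learner's expected suboptimality exceeds $\epsilon_0$. Finally, every fixed polynomial in $\log|\Pi|$ is smaller than both $cR^{2T}$ and $e^{T^2}$ for large $T$. ∎
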